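# When Does an Implicit Reward Model Rank Paraphrases Backwards?

Claude

*Autonomous unpublished manuscript*

## Abstract

A language model can score responses through an added linear head, as an *explicit reward model (EX-RM)*, or through its own log probabilities, as an *implicit reward model (IM-RM)*. Razin et al. (2026) proved that IM-RMs have accuracy $1/2$ on unseen tokens while EX-RMs can generalize. Their theorem needs single-token responses and frozen hidden representations, and they left the relaxation of both assumptions open. We relax both for large vocabularies. For responses of any length, we derive the rule by which a trained IM-RM ranks responses made of unseen tokens: it prefers the one whose prefixes predict the training tokens *less* strongly. In two general families of instances, its accuracy on paraphrases is therefore $0$ while that of the EX-RM is $1$. The rule holds for a number of steps polynomial in the vocabulary size, with an exponent that cannot be improved in general. We also prove a chance-level bound for arbitrary trained backbones with normalized outputs and a randomly initialized unembedding.

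## 1 Introduction

Reward models decide which responses are reinforced in post-training and which are kept at inference. The two common constructions, EX-RMs (Ouyang et al., 2022) and IM-RMs (Rafailov et al., 2023), can share a language model, a dataset and a loss. Even so, IM-RMs are often less accurate on new data (Lin et al., 2024).

Razin et al. (2026) traced this gap to the IM-RM's dependence on the identity of tokens. Their Theorem 2 considers single-token responses and a frozen backbone. There the softmax normalizers of the two compared responses cancel, and training reduces to logistic regression. With a second token the cancellation fails. The loss is no longer convex, and the parameters of unseen tokens move. Their experiments suggest that the outcome changes too, since IM-RMs scored about $0.02$ on paraphrases where the theorem gives $0.5$. What replaces the theorem for longer responses and trained backbones?

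Our main result is that the normalizer determines the ranking of unseen responses, and can reverse it (Section 3). Training raises the probability of the tokens in chosen responses. A paraphrase of a chosen response passes through similar hidden representations but uses other tokens, so it loses probability. We turn this into a ranking rule for every separable training set. We then show that an IM-RM can recover shortly after our time horizon ends, so some horizon is unavoidable. Section 4 treats backbones that move arbitrarily far.

| Result | Length | Backbone | IM-RM on unseen tokens | Range |
|---|---|---|---|---|
| Razin et al., Theorem 2 | one | frozen | accuracy $1/2$ | any vocabulary, all steps |
| Theorem 1, Corollary 1 | any | frozen, or slowly trained if unseen rows start equal | explicit rule, giving accuracy $0$ on paraphrases | large vocabulary, sharp polynomial horizon |
| Theorem 2, Corollary 2 | any | arbitrary, with normalized output | chance level, apart from vanishing margins | large vocabulary, random unembedding, growing horizon |

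Taken together, the results show that the gap survives beyond single tokens and frozen backbones, and that it can be twice as large as in the single-token case.

## 2 Preliminaries

Let $\mathcal V$ be a vocabulary of $N$ tokens. A *context* $c=(x,y_{<k})$ is a prompt paired with a possibly empty response prefix. A backbone maps it to a hidden representation $h_c\in\mathbb R^D$. The next-token distribution is $\pi(\cdot|c)=\mathrm{softmax}(Uh_c)$, where the unembedding matrix $U$ has rows $U_v$ and is not tied to the backbone. Matrices carry the Frobenius inner product, and $\sigma$ is the sigmoid.

### 2.1 Reward Models

Given a head $u\in\mathbb R^D$ and a coefficient $\beta>0$, the two rewards are
$$r_{\rm EX}(x,y)=\langle u,h_{x,y}\rangle,\qquad r_{\rm IM}(x,y)=\beta\sum_{k=1}^{|y|}\ln\frac{\pi(y_k|x,y_{<k})}{\pi_0(y_k|x,y_{<k})},$$
where $\pi_0$ is the initial language model. A *preference* $z=(x,y^+,y^-)$ has *margin* $m(z)=r(x,y^+)-r(x,y^-)$. The loss on a training set $\mathcal D_T$ of $n$ preferences is
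$$\mathcal L=\frac1n\sum_{z\in\mathcal D_T}\ln\big(1+e^{-m(z)}\big).$$

Both $u$ and $U$ are trained by gradient descent with learning rate $\eta$. The backbone may be trained as well. We write $h_c(t)$ for a representation at step $t$, and $h_c$ for $h_c(0)$. The margins at step $t$ are $m^{\rm EX}_t$ and $m^{\rm IM}_t$. The following assumption is in force throughout.

**Assumption 1.** Responses have at most $L$ tokens, hidden representations always have norm at most $B$, and the rows of $U(0)$ have norm at most $R$.

### 2.2 Accuracy on Unseen Tokens

The *accuracy* on a finite evaluation set $\mathcal D_E$ is the fraction of its preferences with positive margin, where ties count one half.

Let $\mathcal S$ be the set of *seen* tokens, meaning those that occur in a training response. A preference is *fresh* if neither response contains a seen token after their longest common prefix.

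The *positions* of $z$ are the triples $(c,v,s)=((x,y^\pm_{<k}),\,y^\pm_k,\,\pm1)$, and $\mathcal P(z)$ is the set of them. The contexts in these triples are the *contexts of $z$*. A context is *private* to $y^+$ if it occurs in $\mathcal P(z)$ only with sign $+1$, and likewise for $y^-$. Single-token responses have no private contexts.

## 3 Theory: IM-RMs Penalize Unseen Responses That Resemble Chosen Ones

We first decompose the IM-RM margin (Section 3.1). The decomposition yields the generalization gap (Section 3.2), whose time horizon we then show to be sharp (Section 3.3).

### 3.1 Learning Dynamics

Let $W(t)\in\mathbb R^{\mathcal S\times D}$ consist of the seen rows of $U(t)-U(0)$. Define
$$q_t(c)=\sum_{v\in\mathcal S}\pi_t(v|c),\qquad A_t=\sum_{j<t}\frac1n\sum_{z\in\mathcal D_T}\sigma\big(-m^{\rm IM}_j(z)\big).$$
Thus $q_t(c)$ is the probability of a seen token. The quantity $A_t$ is at most $t$, and also at most the cumulative training loss. To account for the backbone, set
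$$\Lambda(h)=\ln\sum_{v\notin\mathcal S}e^{\langle U_v(0),h\rangle},\qquad \nu_t(c,v)=\langle U_v(0),h_c(t)-h_c\rangle-\Lambda(h_c(t))+\Lambda(h_c).$$

**Lemma 1.** *Let $C_1=4\eta\beta LBe^{2(R+1)B}$, and suppose that $|\mathcal S|\le N/2$ and $C_1A_t\le N$. However the backbone is trained, each unseen row of $U(t)$ is within $C_1A_t/N$ of its initial value. Moreover, for every preference $z$,*
$$\frac{m^{\rm IM}_t(z)}{\beta}=\sum_{(c,v,s)\in\mathcal P(z)}s\left[\mathbb 1[v\in\mathcal S]\,\langle W_v(t),h_c(t)\rangle+\nu_t(c,v)+\ln\frac{1-q_t(c)}{1-q_0(c)}\right]+\mathrm{err},\tag{1}$$
*where $|\mathrm{err}|\le 4LBC_1A_t/N$.*

The proof is in Appendix A.1. On a fresh preference the first term of (1) sums to zero, and for a frozen backbone the second vanishes. The third term remains. It penalizes a response whose contexts have come to predict seen tokens.

### 3.2 Generalization Gap for Responses of Any Length

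Associate with each preference the features
$$\phi(z)=h_{x,y^+}-h_{x,y^-},\qquad \Phi(z)=\sum_{(c,v,s)\in\mathcal P(z),\ v\in\mathcal S}s\,e_vh_c^\top\in\mathbb R^{\mathcal S\times D}.$$

**Assumption 2.** There are $u$ and $W$ with $\langle u,\phi(z)\rangle\ge1$ and $\langle W,\Phi(z)\rangle\ge1$ for all $z\in\mathcal D_T$.

For single-token responses this is the realizability assumption of Razin et al. (2026), by their Lemma 3. Let $u^*$ and $W^*$ be the solutions of minimum norm. In this notation, their theorem says that both models fit $\mathcal D_T$, that the EX-RM eventually ranks $z$ correctly if $\langle u^*,\phi(z)\rangle>0$, and that the IM-RM ties on every fresh single-token preference. For longer responses, the following quantity breaks the tie.

**Definition 1.** The *peak* of a context is $\mu(c)=\max\{0,\max_{v\in\mathcal S}\langle W^*_v,h_c\rangle\}$. Let $\mu^\pm(z)$ be the largest peak of a context private to $y^\pm$, or $0$ if there is none. Let $M$ be the largest peak of a context of a preference in $\mathcal D_T\cup\mathcal D_E$.

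We follow training for $N^\alpha$ steps. The *drift* $\omega$ is the largest distance that either model moves the representation of a response prefix in $\mathcal D_T\cup\mathcal D_E$ during this time, including empty and complete prefixes. Let $\rho$ be the diameter of the set of unseen rows of $U(0)$.

The *instance* consists of $\mathcal D_T$, $\mathcal D_E$, their initial representations, $u(0)$, and $L,B,R,\beta,\eta,\alpha$. Below, the $o(\cdot)$ terms refer to $t\to\infty$, at a rate that depends only on the instance.

**Theorem 1.** *Suppose that Assumption 2 holds, that $\eta<2B^{-2}\min\{(\beta L)^{-2},1\}$, and that $\alpha>0$ satisfies $\alpha M<\beta$. There are $t_0$ and $N_0$, depending only on the instance, such that the following hold for all $N\ge N_0$, all $U(0)$, all backbone trajectories with $\omega\le\ln^{-3}N$, and all $t_0\le t\le N^\alpha$.*

- ***Both models fit the training set.*** *Their training accuracy is $1$ and their loss is at most $t^{-1+o(1)}$.*

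- ***The EX-RM follows the hidden representations.*** *For all $z\in\mathcal D_E$,*
$$m^{\rm EX}_t(z)=\langle u^*,\phi(z)\rangle\ln t+o(\ln t).$$

- ***To leading order, the IM-RM uses only seen tokens.*** *For all $z\in\mathcal D_E$,*
$$m^{\rm IM}_t(z)=\langle W^*,\Phi(z)\rangle\ln t+o(\ln t).$$

- ***On fresh preferences, the IM-RM prefers the lower peak.*** *Suppose also that $\rho\,\omega\le1/N$. For every fresh $z\in\mathcal D_E$ with $\mu^+(z)\neq\mu^-(z)$,*
$$m^{\rm IM}_t(z)=-\operatorname{sign}\big(\mu^+(z)-\mu^-(z)\big)\cdot\frac{t^{\max\{\mu^+(z),\,\mu^-(z)\}/\beta+o(1)}}{N}.$$

*Proof sketch (full proof in Appendix A.2).* While $q_t$ is small, $W(t)$ follows a perturbed logistic regression on the features $\beta\Phi(z)$. The perturbations are weighted by the loss, so they accumulate only logarithmically in $t$. Hence $W(t)=\beta^{-1}W^*\ln t+o(\ln t)$. This keeps $q_t$ small until step $N^\alpha$, which closes an induction. In (1), the private context with the largest peak then dominates all other terms. ∎

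For $L=1$ the learning rate condition is that of Razin et al. Both drift conditions hold for a frozen backbone, whatever $U(0)$ is. The condition $\omega\le\ln^{-3}N$ also holds for a backbone with bounded Jacobians that is trained by gradient descent at learning rate at most $\ln^{-6}N$ (Appendix A.2). If the unseen rows start equal, the condition on $\rho\omega$ is automatic.

We now apply the last item to paraphrases. A fresh preference $(\bar x,\bar y^+,\bar y^-)$ is a *$\xi$-paraphrase* of $(x,y^+,y^-)$ if $\bar y^+_1\ne\bar y^-_1$, $|\bar y^\pm|=|y^\pm|$, and
$$\big\|h_{\bar x,\bar y^\pm_{\le k}}-h_{x,y^\pm_{\le k}}\big\|\le\xi\qquad\text{for all }1\le k\le|y^\pm|.$$

**Corollary 1.** *Take all the hypotheses of Theorem 1, including $\rho\omega\le1/N$. Suppose that training contexts have unit-norm representations, and that the two responses of each training preference have length at least two and different first tokens. Suppose further that one of the following holds.*

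*(a) All training responses have length $L$, no token occurs twice among them, and $h_c\ne\pm h_{c'}$ for distinct training contexts $c,c'$.*

*(b) Training contexts have orthonormal representations, and no two training preferences share a context. Lengths may differ and tokens may repeat.*

*Then there is $\xi>0$ such that, whenever $\mathcal D_E$ consists of $\xi$-paraphrases of training preferences, $t_0$ can be chosen so that*
$$\mathrm{acc}_{\mathcal D_E}(r_{\rm EX})=1\quad\text{and}\quad\mathrm{acc}_{\mathcal D_E}(r_{\rm IM})=0\qquad\text{for all }t_0\le t\le N^\alpha.$$
*In case (a) with $B=1$, every $\alpha<2\beta L$ is allowed.*

The proof is in Appendix A.3. The condition on representations in (a) holds for generic unit vectors when $D\ge2$. The same closeness of representations makes the EX-RM right and the IM-RM wrong.

### 3.3 The Horizon Is Sharp

With single tokens, the IM-RM fails forever. This is false already for length two, and the exponent $\beta/M$ in Theorem 1 cannot be raised in general.

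**Proposition 1.** *Let $\beta>0$, $0<\varepsilon<4\beta$, and $\eta<2\min\{(2\beta)^{-2},1\}$. There is an instance of Corollary 1(a) with $L=2$, $B=1$, $\beta/M=4\beta$, a frozen backbone and $U(0)=0$, such that for all large $N$ the IM-RM has evaluation accuracy*
$$0\ \text{ for }t_0\le t\le N^{4\beta-\varepsilon},\qquad\qquad 1\ \text{ for all }t\ge N^{4\beta+\varepsilon}.$$

*Proof sketch (full proof in Appendix A.4).* After the chosen prefix, the trained token saturates the softmax, and the penalty on its paraphrase nearly stops growing. The row of the first chosen token keeps growing. It eventually dominates after the rejected prefix, where it creates a larger penalty. ∎

## 4 Theory: With a Random Unembedding, Training the Backbone Leaves IM-RMs at Chance

Once the backbone moves freely, no failure theorem can hold for every $U(0)$. For example, train on one single-token preference $(x,a,b)$, and give two unseen tokens the same initial rows as $a$ and $b$. Let $h_x=B\theta/\|\theta\|$, with $\theta(0)$ orthogonal to $U_a(0)-U_b(0)\neq0$. One gradient step moves $\theta$ along $U_a(0)-U_b(0)$, after which the unseen pair is ranked correctly.

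In this example the unembedding already encodes which tokens are synonyms. We ask what the backbone can achieve without such help.

**Assumption 3.** We have $D\ge3$, and hidden representations always have norm exactly $B$. The rows of $U(0)$ are uniform on the sphere of radius $R>0$, independently of each other and of the backbone. The backbone's optimizer accesses $U$ only through the losses of training examples and their gradients with respect to the backbone parameters.

This permits any architecture that ends in a normalization without learned gains, trained by gradient descent or Adam at any learning rate. For a fresh preference $z$, let $Q_t$ be the maximum of $q_t(c)$ over its contexts, and put
$$\varepsilon_t=N^{-1/2}+\mathbb E\big[Q_t+A_t/N\big],\qquad d_v=\sum_{(c,s):\,(c,v,s)\in\mathcal P(z)}s\,\big(h_c(t)-h_c\big),\qquad \Delta_t=\max_{v\notin\mathcal S}\|d_v\|.$$
If the tokens in the responses of $z$ are unseen and distinct, $\Delta_t$ is the largest distance moved by the representation of one of its contexts.

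**Theorem 2.** *Under Assumption 3 there is $C$, depending only on $n,L,D,B,R,\beta,\eta$, such that the following hold for every fresh $z$, every $t\ge0$ and every $\tau\in(0,1]$.*

- ***A correct ranking with margin $\tau$ is barely more likely than one half.***
$$\Pr\big(m^{\rm IM}_t(z)>\tau\big)\le\tfrac12+C\varepsilon_t/\tau.$$

- ***If the representations move, accuracy is near chance.***
$$\big|\mathbb E\,\mathrm{acc}_{\{z\}}(r_{\rm IM})-\tfrac12\big|\le C\varepsilon_t/\tau+\Pr(\Delta_t<\tau).$$

- ***If the responses differ only in their last token, accuracy is exactly at chance.*** *That is, $\mathbb E\,\mathrm{acc}_{\{z\}}(r_{\rm IM})=1/2$ for all $N$ and $t$.*

*Furthermore, $\varepsilon_t\le N^{-1/2}+C\,\mathbb E[e^{CA_t}]/N$. In particular, $\varepsilon_t=O(N^{-1/2})$ for $t\le(\ln N)/(2C)$.*

*Proof sketch (full proof in Appendix A.5).* Training depends on the unseen rows only as an unordered collection. Given that collection, the rows of the evaluation tokens are a random sample from it. The function $\Lambda$ is nearly constant on the sphere, uniformly over anything the backbone could learn. So (1) is close to a symmetric random variable. No stability of the backbone dynamics is needed. ∎

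If $\omega\le\ln^{-3}N$ and the other general hypotheses of Theorem 1 hold, its proof shows that $\varepsilon_t$ is polynomially small for all $t\le N^\alpha$. Both models then fit and the EX-RM follows $u^*$. Meanwhile the IM-RM is at chance as soon as, say, $\Delta_t\ge\ln^{-10}N$ with probability tending to one.

Without any bound on the drift, the usual descent inequality is enough for the IM-RM to fit, and for Theorem 2 to apply for polynomially many steps.

**Corollary 2.** *Under Assumption 3, suppose that each training preference contains a token that occurs only once among the training responses. Suppose also that every IM-RM step satisfies $\mathcal L(t+1)\le\mathcal L(t)-\frac\eta2\|\nabla_U\mathcal L(t)\|^2$. Then there are $C,\alpha'>0$, independent of the backbone and of $N$, such that for all large $N$ and all $t\le N^{\alpha'}$,*
$$\mathcal L(t)\le C/(t+1)\qquad\text{and}\qquad\varepsilon_t\le CN^{-1/2}.$$

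The proof is in Appendix A.6. The EX-RM never reads $U$, so the random unembedding does not affect it. For instance, if synonyms share an input embedding, its accuracy on the training set is unchanged when tokens are replaced by unseen synonyms.

## 5 Related Work

**Explicit and implicit reward models.** The closest result is Theorem 2 of Razin et al. (2026). We take from that work the setting and the idea of reducing to logistic regression. Their one-step analysis already suggested that an IM-RM may lower the reward of a response that resembles a chosen one. Theorem 1 establishes this along a training trajectory and identifies the quantity that decides it.

Im and Li (2025) prove generalization to new prompts for single-token responses seen in training. For longer responses they derive the dynamics but no guarantee. Shi et al. (2026) obtain a statistical separation based on sparse rewards, with a different parameterization and estimators tailored to the task.

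**Learning dynamics and implicit bias.** The flow of probability to unintended responses has been studied as likelihood displacement (Razin et al., 2025) and as squeezing (Ren and Sutherland, 2025). Sasaki and Sato (2026) derive a max-margin bias for IM-RM training after linearizing the margin. We analyze the softmax dynamics directly, and the peak rule comes from a term that is nonlinear in the parameters. Our proof uses the theorem of Soudry et al. (2018) and the nonexpansiveness argument of Hardt et al. (2016). The late reversal in Proposition 1 resembles the two-phase account of grokking by Lyu et al. (2024).

**Unseen tokens.** Equivariance of training is a standard source of lower bounds (Li et al., 2021), and Boix-Adserà et al. (2024) apply it to unseen symbols. The third item of Theorem 2 is a direct use of that idea. The first two items also require control of the normalizers, which differ between the two responses. Lazić et al. (2026) show that weight decay draws unseen unembedding rows together, which is the small-$\rho$ case of Theorem 1.

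## 6 Conclusion

The generalization gap between EX-RMs and IM-RMs extends to responses of any length and to trained backbones. Longer responses bring in the softmax normalizer, through which an IM-RM penalizes unseen responses that resemble chosen ones. This can lower its accuracy from $1/2$ to $0$ for polynomially many steps. Training the backbone replaces the reversal by noise when the unembedding carries no information about tokens.

### 6.1 Limitations and Future Work

**Vocabulary and reference.** Our bounds are informative when $N$ is large relative to the training set and to $e^{RB}$, so that the initial model has high entropy. The single-token theorem needs no such condition, and our results do not contain it as a special case. Peaked initial distributions remain open. We ran no experiments. The near-zero accuracy measured by Razin et al. agrees with Corollary 1, but their setup lies outside our hypotheses.

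**Scope of the peak rule.** We do not quantify $t_0$ or resolve ties between peaks. The reversed margins are polynomially small in $N$. A seen token after the common prefix, such as an end-of-sequence token, can override them through the third item of Theorem 1.

**Unrestricted backbones.** We prove that the EX-RM fits only under the drift bound. It would also be useful to know how much structure in $U(0)$ lets a trained backbone close the gap.

## References

- E. Boix-Adserà, O. Saremi, E. Abbe, S. Bengio, E. Littwin, J. Susskind. When can transformers reason with abstract symbols? ICLR, 2024.
- M. Hardt, B. Recht, Y. Singer. Train faster, generalize better: Stability of stochastic gradient descent. ICML, 2016.
- S. Im, S. Li. Can DPO learn diverse human values? A theoretical scaling law. NeurIPS, 2025.
- N. Lazić, L. Fowl, A. György, C. Szepesvári. To see the unseen: On the generalization ability of transformers in symbolic reasoning. arXiv:2604.21632, 2026.
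- Z. Li, Y. Zhang, S. Arora. Why are convolutional nets more sample-efficient than fully-connected nets? ICLR, 2021.
- Y. Lin et al. On the limited generalization capability of the implicit reward model induced by direct preference optimization. Findings of EMNLP, 2024.
- K. Lyu, J. Jin, Z. Li, S. Du, J. Lee, W. Hu. Dichotomy of early and late phase implicit biases can provably induce grokking. ICLR, 2024.
- L. Ouyang et al. Training language models to follow instructions with human feedback. NeurIPS, 2022.
- R. Rafailov et al. Direct preference optimization: Your language model is secretly a reward model. NeurIPS, 2023.
- N. Razin, S. Malladi, A. Bhaskar, D. Chen, S. Arora, B. Hanin. Unintentional unalignment: Likelihood displacement in direct preference optimization. ICLR, 2025.
- N. Razin, Y. Lin, J. Yao, S. Arora. Why is your language model a poor implicit reward model? ICLR, 2026. arXiv:2507.07981.
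- Y. Ren, D. Sutherland. Learning dynamics of LLM finetuning. ICLR, 2025.
- K. Sasaki, I. Sato. On the sparsity of direct preference optimization: Weight disentanglement in the NTK regime. arXiv:2610.37085, 2026.
- R. Shi, M. Song, R. Zhou, Z. Zhang, M. Fazel, S. Du. Understanding the performance gap in preference learning: A dichotomy of RLHF and DPO. ICML, 2026.
- D. Soudry, E. Hoffer, M. S. Nacson, S. Gunasekar, N. Srebro. The implicit bias of gradient descent on separable data. JMLR 19, 2018.
- R. Vershynin. *High-Dimensional Probability*. Cambridge University Press, 2018.

## A Deferred Proofs

The letter $C$ denotes constants that may change from line to line. They never depend on $N$, $t$, $U(0)$ or the backbone trajectory.

### A.1 Proof of Lemma 1

The gradient step for the unembedding is
$$U(t+1)=U(t)+\frac{\eta\beta}{n}\sum_{z\in\mathcal D_T}\sigma\big(-m_t^{\rm IM}(z)\big)\sum_{(c,v,s)\in\mathcal P(z)}s\,\big(e_v-\pi_t(\cdot|c)\big)h_c(t)^\top.\tag{2}$$

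We show by induction on $j\le t$ that each unseen row has moved at most $C_1A_j/N\le1$. If this holds at step $j$, then all unseen rows have norm at most $R+1$. There are at least $N/2$ of them, so $\pi_j(v|c)\le2e^{2(R+1)B}/N$ for every unseen $v$ and every $c$. A preference has at most $2L$ positions, and no training position has an unseen token. By (2), the next step therefore moves an unseen row by at most $C_1(A_{j+1}-A_j)/N$. This completes the induction.

For any token $v$ we have the identity
$$\ln\pi_t(v|c)=\langle U_v(t),h_c(t)\rangle-\ln\sum_{v'\notin\mathcal S}e^{\langle U_{v'}(t),h_c(t)\rangle}+\ln\big(1-q_t(c)\big).$$
Replacing the unseen rows by their initial values changes each of the first two terms by at most $BC_1A_t/N$. Subtract the identity at step $0$, multiply by $s$, and sum over positions to obtain (1). ∎

We record two consequences. Under the hypotheses of the lemma, the sum over unseen tokens above lies in $[N/C,CN]$. Hence
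$$\frac1{CN}\sum_{v\in\mathcal S}e^{\langle U_v(t),h_c(t)\rangle}\le\frac{q_t(c)}{1-q_t(c)}\le\frac CN\sum_{v\in\mathcal S}e^{\langle U_v(t),h_c(t)\rangle}.\tag{3}$$
By (2), every row moves at most $2\eta\beta LBA_t$. Since $|\mathcal S|\le2Ln$, it follows that
$$q_t(c)+A_t/N\le Ce^{CA_t}/N.\tag{4}$$
If a hypothesis of the lemma fails, then $N\le\max\{4Ln,C_1A_t\}$, and (4) follows from $q_t(c)\le1$ for large enough $C$. So (4) always holds.

### A.2 Proof of Theorem 1

Let $T=\lfloor N^\alpha\rfloor$ and $\delta=\ln^{-3/2}N$, so that $\delta\ln(T+2)\to0$ as $N\to\infty$. We take $N$ large throughout, and use Lemma 2 from Appendix A.2.1.

**Comparison with logistic regression.** Let $\bar W(t)$ be gradient descent, started at $0$, for logistic regression on the features $f_z=\beta\Phi(z)$, $z\in\mathcal D_T$. Since $\|f_z\|\le2\beta LB$, the learning rate meets the condition of Lemma 2. The minimum-norm separator of these features is $W^*/\beta$.

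By (2), $W(t)$ obeys the perturbed recursion (9) with
$$\psi_z(t)=m_t^{\rm IM}(z)-\langle W(t),f_z\rangle,\qquad E_z(t)=\beta\sum_{(c,v,s)\in\mathcal P(z)}s\,\big(e_v-\pi_t(\cdot|c)\big)_{\mathcal S}\,h_c(t)^\top-f_z,$$
where the subscript $\mathcal S$ restricts to seen coordinates. We claim that $|\psi_z(t)|\le\delta$ and $\|E_z(t)\|\le\delta$ for all $t\le T$.

Suppose this holds at all steps before $t$. Lemma 2 gives
$$\|W(t)-\bar W(t)\|\le1,\qquad\|W(t)\|+A_t\le C\ln(t+2).\tag{5}$$
In particular, Lemma 1 applies at step $t$, and $\omega\|W(t)\|\le C\ln^{-2}N$. For seen $v$ and any context $c$ from $\mathcal D_T\cup\mathcal D_E$, we therefore have
$$\langle U_v(t),h_c(t)\rangle=\langle\bar W_v(t),h_c\rangle+O(1).\tag{6}$$

Choose $\zeta\in(0,1/2)$ with $(1-\zeta)/\alpha>M/\beta$. By (8), the right side of (6) is at most $\frac{1-\zeta}{\alpha}\ln(t+1)+C$. Then (3) gives
$$\frac{q_t(c)}{1-q_t(c)}\le CN^{-\zeta}.\tag{7}$$
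It also gives $q_0(c)\le C/N$.

The gradient of $\Lambda$ is a convex combination of the initial unseen rows. By the mean value theorem, $|\nu_t(c,v)|\le2R\omega$ for all $v$, and $|\nu_t(c,v)|\le\rho\omega$ for unseen $v$. Using (1) for the first bound, we get
$$|\psi_z(t)|\le C\big(\omega\|W(t)\|+\omega+N^{-\zeta}+A_t/N\big),\qquad\|E_z(t)\|\le C(\omega+N^{-\zeta}).$$
Both are at most $C\ln^{-2}N\le\delta$. This proves the claim, so (5), (6) and (7) hold for all $t\le T$.

**Leading order of the IM-RM.** The bound on $\psi_z(t)$ applies equally to $z\in\mathcal D_E$. With (5) and (8), it yields $m_t^{\rm IM}(z)=\langle W^*,\Phi(z)\rangle\ln t+o(\ln t)$ for all $z\in\mathcal D_T\cup\mathcal D_E$.

**The EX-RM.** Now take $f_z=\phi(z)$, which has norm at most $2B$. The head $u(t)$ obeys (9) with
$$E_z(t)=h_{x,y^+}(t)-h_{x,y^-}(t)-\phi(z),\qquad\psi_z(t)=\langle u(t),E_z(t)\rangle.$$
We have $\|E_z(t)\|\le2\omega\le\delta$. If $|\psi_z(j)|\le\delta$ for all $j<t$, then Lemma 2 gives $\|u(t)\|\le C\ln(t+2)$, and so $|\psi_z(t)|\le C\ln^{-2}N\le\delta$. By induction, $u(t)$ stays within distance $1$ of the unperturbed iterates until step $T$. By (8), $m^{\rm EX}_t(z)=\langle u^*,\phi(z)\rangle\ln t+o(\ln t)$ for all $z\in\mathcal D_T\cup\mathcal D_E$.

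**Fitting the training set.** By the last two paragraphs, all training margins of both models are at least $(1-o(1))\ln t$. They are positive for $t\ge t_0$, and the loss bound follows from $\ln(1+e^{-m})\le e^{-m}$.

**Fresh preferences.** In (1), the positions in the common prefix cancel in pairs. The remaining tokens are unseen. So the first term vanishes, and each remaining $\nu_t(c,v)$ has size at most $\rho\omega\le1/N$. The logarithmic terms cancel at every context that is not private. Write
$$\Sigma^\pm=\sum_{c\text{ private to }y^\pm}-\ln\big(1-q_t(c)\big).$$
Using (5) and $q_0(c)\le C/N$, we obtain
$$m_t^{\rm IM}(z)/\beta=\Sigma^--\Sigma^++O\big(\ln(t+2)/N\big).$$

By (7) the odds $q_t(c)/(1-q_t(c))$ are at most $1$, so $-\ln(1-q_t(c))$ lies between half the odds and the odds. Combining (3), (6) and (8) gives
$$\Sigma^\pm\le t^{\mu^\pm(z)/\beta+o(1)}/N,$$
with a matching lower bound when $\mu^\pm(z)>0$. If the two peaks differ, the larger is positive. Its sum then exceeds both the other sum and the error term by a positive power of $t$. This proves the last item. ∎

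**A learning rate that ensures small drift.** Suppose that the Jacobians of the representations with respect to the backbone parameters have operator norm at most a constant $J$. Let the backbone be trained by gradient descent at rate $\eta_b\le\ln^{-6}N$, and allow constants to depend on $J$.

At step $t$, the inductions above use the drift bound only up to step $t$. They show that $u(j)$ and all rows of $U(j)$ have norm at most $C\ln N$ for $j\le t$. They also show that the average weights $\frac1n\sum_z\sigma(-m_j(z))$ sum to at most $C\ln N$ over $j\le t$. So the norms of the backbone gradients up to step $t$ sum to at most $C\ln^2N$. The drift at step $t+1$ is then at most $C\eta_b\ln^2N\le\ln^{-3}N$, and the drift bound propagates to step $T$.

#### A.2.1 Auxiliary Lemma

Let $f_1,\dots,f_n$ have norm at most $F$, and let $\eta<8/F^2$. Suppose that the constraints $\langle w,f_i\rangle\ge1$ are feasible, with minimum-norm solution $\hat w$. Let $\bar w(t)$ be gradient descent at rate $\eta$ on $\frac1n\sum_i\ln(1+e^{-\langle w,f_i\rangle})$. Theorem 3 of Soudry et al. (2018) states that, from any starting point,
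$$\bar w(t)=\hat w\ln t+O(\ln\ln t)\qquad(t\to\infty).\tag{8}$$
Their step size condition reads $\eta/n<8/\sigma_{\max}^2$, where $\sigma_{\max}$ is the top singular value of the data matrix. It holds because $\sigma^2_{\max}\le nF^2$.

**Lemma 2.** *There is $C_0$, depending only on the $f_i$, $F$, $\eta$ and $\bar w(0)$, with the following property. Let $\delta\in(0,1]$ satisfy $C_0\delta\ln(t+2)\le1$. Suppose that $w(0)=\bar w(0)$ and that, for all $j<t$,*
$$w(j+1)=w(j)+\frac\eta n\sum_ig_i(j)\big(f_i+E_i(j)\big),\qquad g_i(j)=\sigma\big(-\langle w(j),f_i\rangle-\psi_i(j)\big),\tag{9}$$
*where $|\psi_i(j)|\le\delta$ and $\|E_i(j)\|\le\delta$. Then*
$$\|w(t)-\bar w(t)\|\le1,\qquad\|w(t)\|+\sum_{j<t}\frac1n\sum_ig_i(j)\le C_0\ln(t+2).$$

*Proof.* Let $\bar g_i(j)=\sigma(-\langle\bar w(j),f_i\rangle)$, and let $\bar G(j)$ be its average over $i$. Since $\langle\hat w,f_i\rangle\ge1$, equation (8) gives
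$$\eta\sum_{j<t}\bar G(j)\le\langle\bar w(t)-\bar w(0),\hat w\rangle\le C\ln(t+2).\tag{10}$$
The Hessian of the loss lies between $0$ and $(F^2/4)I$, so an exact gradient step is a $1$-Lipschitz map.

Suppose that $\|w(j)-\bar w(j)\|\le1$. As $\ln\sigma$ is $1$-Lipschitz,
$$g_i(j)\le e^{F+1}\bar g_i(j),\qquad\big|g_i(j)-\sigma(-\langle w(j),f_i\rangle)\big|\le2\delta e^F\bar g_i(j).$$
Thus (9) differs from an exact gradient step at $w(j)$ by at most $C\delta\bar G(j)$, and
$$\|w(j+1)-\bar w(j+1)\|\le\|w(j)-\bar w(j)\|+C\delta\bar G(j).$$
By (10) and induction, the distance stays at most $C\delta\ln(t+2)\le1$, provided $C_0$ is large enough. The second conclusion follows from (8), (10) and $g_i(j)\le e^{F+1}\bar g_i(j)$. ∎

### A.3 Proof of Corollary 1

In both cases, the matrices $e_vh_c^\top$ over all training positions are orthonormal. In (a) they use different tokens. In (b) they use orthogonal representations, except for the two first positions of a preference, which use different tokens. So the $\Phi(z)$ are mutually orthogonal with $\|\Phi(z)\|^2=|\mathcal P(z)|$, and
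$$W^*=\sum_{z\in\mathcal D_T}\Phi(z)/|\mathcal P(z)|.$$

In case (a), this gives
$$\mu(c)=\frac1{2L}\max\Big\{0,\ \max_{(c',v,s)}s\langle h_{c'},h_c\rangle\Big\},$$
where the inner maximum runs over all training positions. A private context of a chosen training response has peak $1/(2L)$, attained at $c'=c$. A private context of a rejected training response occurs in exactly one position, with $s=-1$, and $|\langle h_{c'},h_c\rangle|<1$ for $c'\ne c$. Its peak is therefore below $1/(2L)$. If $B=1$, the formula also gives $M=1/(2L)$.

In case (b), a private context in a position $(c,v,s)$ of $z$ satisfies $W^*h_c=s\,e_v/|\mathcal P(z)|$. Its peak is positive if $s=1$ and zero if $s=-1$.

Thus $\mu^+(z)>\mu^-(z)$ for every training preference. Let $\lambda_0>0$ be the smallest of these differences, and take
$$\xi<\min\Big\{\frac{\lambda_0}{2\|W^*\|},\ \frac1{2\|u^*\|}\Big\}.$$
The peak is $\|W^*\|$-Lipschitz in the representation. Hence every $\xi$-paraphrase $\bar z$ has $\mu^+(\bar z)>\mu^-(\bar z)$. It also has $\langle u^*,\phi(\bar z)\rangle\ge1-2\xi\|u^*\|>0$. The second and fourth items of Theorem 1 complete the proof. ∎

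### A.4 Proof of Proposition 1

Choose $\lambda\in(0,1)$ with $\beta(1+3/\lambda)<4\beta+\varepsilon$. Train on the single preference $(x,(a,a'),(b,b'))$, whose four tokens are distinct. Let $h_0=h_x$, $h_+=h_{x,a}$ and $h_-=h_{x,b}$ be unit vectors with $\langle h_0,h_-\rangle=\lambda$ and with $h_+$ orthogonal to both. Give the two complete responses distinct unit representations. Evaluate on a preference with the same prompt, four distinct unseen tokens, and the same representations.

Corollary 1(a) gives accuracy $0$ for $t_0\le t\le N^{4\beta-\varepsilon}$. It remains to prove the recovery.

Write $p=\pi_t(\cdot|x,a)$ and $p'=\pi_t(\cdot|x,b)$. Let $m_t$ be the training margin, $\gamma_t=\eta\beta\sigma(-m_t)$, and $\Gamma_t=\sum_{j<t}\gamma_j$. The condition on $\eta$ gives $\gamma_t\le1$. By (2),
$$U(t+1)-U(t)=\gamma_t\big[(e_a-e_b)h_0^\top+(e_{a'}-p)h_+^\top-(e_{b'}-p')h_-^\top\big].$$
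All unseen rows stay equal. If $o$ denotes any unseen token, the evaluation margin is therefore $\beta(\ln p_o-\ln p'_o)$.

**After the chosen prefix.** The logits at $h_+$ change by $\gamma_t(e_{a'}-p)$, so all tokens other than $a'$ share one logit. Let $X_t$ be the logit of $a'$ minus that of $o$. Then $p_o=1/(N-1+e^{X_t})$ and $X_{t+1}-X_t=\gamma_tNp_o\in[0,1]$. It follows that
$$e^{X_{t+1}}-e^{X_t}\le2e^{X_t}\gamma_tNp_o\le2N\gamma_t,$$
and so $1/p_o\le N(1+2\Gamma_t)$.

**After the rejected prefix.** The logits at $h_-$ change by $\gamma_t(\lambda e_a-\lambda e_b-e_{b'}+p')$. By induction, the logit of $a$ is at least that of $o$, those of $b$ and $b'$ are at most that of $o$, and all others equal it. In particular, $p'_o\le2/N$.

Let $Y_t$ be the logit of $a$ minus that of $o$, and let $Z_t$ be the logit of $o$ minus that of $b'$. Then
$$Y_{t+1}-Y_t=\gamma_t(\lambda+p'_a-p'_o)\ge\lambda\gamma_t,\qquad Z_t\le(1+2/N)\Gamma_t,\qquad e^{Y_t}\le1/p'_o\le N+e^{Y_t}.$$
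So $Y_t$ is increasing and $\Gamma_t\le Y_t/\lambda$. The evaluation margin is at least
$$\beta\big(Y_t-\ln N-\ln(1+2Y_t/\lambda)\big).$$
This expression increases in $Y_t$ for $Y_t\ge1$. For large $N$ it is positive at $Y^*=\ln N+2\ln\ln N$. Hence the accuracy is $1$ from the first step at which $Y_t\ge Y^*$.

**The time to reach $Y^*$.** One step increases $\langle U_a-U_b,h_0\rangle$ by
$$\gamma_t\big(2+\lambda(p'_a-p'_b)\big)\le\gamma_t(2+p'_a)\le\frac2\lambda(Y_{t+1}-Y_t)+\frac{2\gamma_t}N.$$
Therefore, while $Y_t<Y^*$,
$$\begin{aligned}\frac{m_t}\beta&=\langle U_a-U_b,h_0\rangle+\ln p_{a'}+Z_t-\ln p'_o\\&\le\frac{3Y_t}\lambda+\frac{4\Gamma_t}N+\ln(N+e^{Y_t})\le\Big(1+\frac3\lambda\Big)\ln N+O(\ln\ln N).\end{aligned}$$
During this period $\gamma_t\ge N^{-\beta(1+3/\lambda)-o(1)}$ as $N\to\infty$, and each step raises $Y_t$ by at least $\lambda\gamma_t$. For large $N$, the value $Y^*$ is thus reached within $N^{4\beta+\varepsilon}$ steps. ∎

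### A.5 Proof of Theorem 2

**Symmetry.** Let $\mathcal F$ be generated by the initial backbone, the optimizer's internal randomness, the initial seen rows, and the unordered collection of initial unseen rows.

Permuting the unseen rows leaves each training loss unchanged as a function of the backbone parameters. It also permutes the rows of the update (2) in the same way. By induction on $t$, permuting the initial unseen rows permutes them at every step and changes nothing else. Hence all $h_c(t)$, $q_t(c)$ and $d_v$, as well as $A_t$, are $\mathcal F$-measurable. Given $\mathcal F$, the assignment of initial rows to unseen tokens is uniformly random.

If the responses differ only in their last tokens $v,v'$, after a common context $c$, then
$$m_t^{\rm IM}(z)/\beta=\langle U_v(t)-U_{v'}(t),h_c(t)\rangle-\langle U_v(0)-U_{v'}(0),h_c\rangle.$$
Exchanging the two initial rows negates this quantity and preserves the distribution. This proves the third item. The bound on $\varepsilon_t$ follows from (4) and $A_t\le t$.

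**Uniform approximation.** For the first two items we may assume $N\ge4Ln$, since otherwise they are trivial for large $C$. Then at least $N/2$ tokens are unseen.

Let $P$ be the uniform law on the sphere of radius $R$, and let $\hat P$ be the empirical law of the initial unseen rows. Set $\kappa=\sup_H|\hat P(H)-P(H)|$, where $H$ ranges over open half-spaces. For a class of VC dimension $d$ and $k$ independent samples, the expected uniform deviation is at most an absolute constant times $\sqrt{d/k}$ (Vershynin, 2018, Theorem 8.3.23). Half-spaces have VC dimension $D+1$, so $\mathbb E\kappa\le CN^{-1/2}$.

Define the $\mathcal F$-measurable variable
$$\delta=\kappa+Q_t+(A_t+1)/N,$$
which satisfies $\mathbb E\delta\le C\varepsilon_t$. It suffices to prove that
$$\Pr\big(m_t^{\rm IM}(z)>\tau\,\big|\,\mathcal F\big)\le\tfrac12+C\delta/\tau,\tag{11}$$
and that, on the event $\Delta_t\ge\tau$, for both signs,
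$$\Pr\big(\pm m_t^{\rm IM}(z)>0\,\big|\,\mathcal F\big)\ge\tfrac12-C\delta/\tau.\tag{12}$$
Indeed, (12) puts the conditional expected accuracy within $C\delta/\tau$ of $1/2$, and both items then follow by taking expectations.

Both bounds are trivial if $\delta$ exceeds a fixed positive constant. We may therefore assume that Lemma 1 applies and that $q_t(c),q_0(c)\le1/2$ on the contexts of $z$.

**The normalizer is nearly constant.** Let $\|h\|=B$. The superlevel sets of $e^{\langle\cdot,h\rangle}$ are half-spaces, so integrating over levels gives
$$\big|\mathbb E_{Y\sim\hat P}\,e^{\langle Y,h\rangle}-\mathbb E_{Y\sim P}\,e^{\langle Y,h\rangle}\big|\le e^{RB}\kappa.$$
Both expectations are at least $e^{-RB}$, and the second does not depend on $h$. Thus $\Lambda$ varies by at most $2e^{2RB}\kappa$ on the sphere of radius $B$. Since $z$ is fresh and $q_0(c)\le C/N$, equation (1) gives a constant $C_2$ with
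$$\big|m_t^{\rm IM}(z)/\beta-X\big|\le C_2\delta,\qquad X=\sum_{v\notin\mathcal S}\langle U_v(0),d_v\rangle.\tag{13}$$

**The main term is nearly symmetric.** At most $2L$ tokens contribute to $X$. Given $\mathcal F$, their rows are a sample without replacement from the unseen rows. This sample is within total variation distance $8L^2/N$ of independent draws from $\hat P$.

Replace these draws, one at a time, by independent $Y_v\sim P$. When the other draws are fixed, the event that the sum exceeds a given level is a half-space in the remaining draw, or does not depend on it. Each replacement therefore changes its probability by at most $\kappa$. Writing $X'=\sum_v\langle Y_v,d_v\rangle$, we obtain for both signs
$$\sup_{a\in\mathbb R}\big|\Pr(\pm X>a\mid\mathcal F)-\Pr(\pm X'>a\mid\mathcal F)\big|\le C\delta.\tag{14}$$
Given $\mathcal F$, the variable $X'$ is symmetric about zero.

If $\beta C_2\delta>\tau$, then (11) is trivial for large $C$. Otherwise, $m_t^{\rm IM}(z)>\tau$ implies $X>0$ by (13), and (11) follows from (14).

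For $D\ge3$, a coordinate of a uniform unit vector has density proportional to $(1-a^2)^{(D-3)/2}$ on $[-1,1]$, which is bounded. If $\Delta_t\ge\tau$, some summand of $X'$ therefore has conditional density at most $C/\tau$. By independence, so does $X'$. Hence $\Pr(\pm X'>C_2\delta\mid\mathcal F)\ge\frac12-C\delta/\tau$. Together with (13) and (14), this gives (12). ∎

### A.6 Proof of Corollary 2

Suppose that at step $t$ every training context has $q_t(c)\le1/(4Ln)$. Let $g$ be the largest of the weights $\sigma(-m_t^{\rm IM}(z))$. Choose a preference that attains it, and let $v$ be a token in it that occurs only once in training.

By (2), row $v$ of the gradient receives a term of norm $\beta Bg/n$ from that occurrence. The softmax terms in this row have total norm at most
$$\frac{\beta Bg}{n}\cdot2Ln\cdot\frac1{4Ln}=\frac{\beta Bg}{2n}.$$
Hence $\|\nabla_U\mathcal L(t)\|\ge\beta Bg/(2n)$.

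A preference with loss $\ell$ has weight $1-e^{-\ell}$. Since $\mathcal L(t)\le\mathcal L(0)=\ln2$, we have $g\ge1-e^{-\mathcal L(t)}\ge\mathcal L(t)/2$. The descent inequality now gives $\mathcal L(t+1)\le\mathcal L(t)-\mathcal L(t)^2/C$, and therefore
$$1/\mathcal L(t+1)\ge1/\mathcal L(t)+1/C.$$

If the bound on $q_j$ holds for all $j<t$, it follows that $\mathcal L(j)\le C/(j+1)$ for $j\le t$. Consequently $A_t\le C\ln(t+2)$. By (4), every context then satisfies
$$q_t(c)+A_t/N\le C(t+2)^{C_3}/N$$
for a constant $C_3>0$. For $t\le N^{\alpha'}$ with $\alpha'=1/(2C_3)$, the right side is at most $CN^{-1/2}$, which is below $1/(4Ln)$ for large $N$. This closes the induction and gives both claims. ∎
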